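# Randomization tests in stepped wedge cluster randomized trials under ordered anticipation of unknown duration

Claude

*Autonomous unpublished manuscript*

**Summary.** Clusters in a stepped wedge trial may respond to an intervention before they receive it. The usual adjustments require a bound on how early this response begins. We show that, for one-sided inference, such a bound can be replaced by an ordering: anticipation acts in the direction being tested and does not weaken when adoption is brought forward. Its size and duration may differ arbitrarily across clusters and periods. Among statistics that are sums of prespecified cluster scores, we characterize those for which the ordinary randomization test of no treatment effect keeps its level under this ordering, in finite samples and for every design. They include the score statistics of linear, logistic, and Poisson mixed models with the standard random-effects structures and fixed working parameters. Under the same null hypothesis, the population target of the fitted treatment coefficient is never positive. For the standard design with a constant effect and Gaussian outcomes, we also construct an exact test that attains the optimal detection rate without knowing the duration, apart from an iterated logarithm that is unavoidable. This last result needs a mild lower bound on the number of clusters, and anticipation must spare the first two periods of the last sequence.

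## 1 Introduction

A stepped wedge cluster randomized trial (SW-CRT) randomizes the time at which each cluster adopts an intervention. Most such trials are analyzed with mixed models [1, 2]. The number of clusters is often small, with a median of 11 in one review [3], so randomization tests built on these models are an attractive basis for inference [4, 5, 6]. Their usual justification is that, if the treatment has no effect, the outcomes would have been the same under every allocation.

Anticipation removes this justification. Wang et al. [7] studied clusters that change their behavior because they know when they will adopt. For Gaussian random intercept models, they derived the bias of the Hussey–Hughes (HH) and exposure time indicator (ETI) estimators and noted that tests ignoring anticipation have inflated type I error. Their remedy adds an anticipation term to the model (HH-ANT), at a variance cost of roughly 10% to 90%. It assumes a known duration and a common magnitude. They left open the treatment of unknown durations, binary and count outcomes, other correlation structures, and effects that vary with calendar time. Behind these questions is a practical one: when can a finding of benefit be trusted if nobody knows how anticipation unfolded?

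Existing randomization theory does not settle this question. Conditional tests [8, 9] and pairwise imputation tests [10] use outcomes known to be unaffected under the null hypothesis, which here requires a bound on the duration. Caughey et al. [11] showed that tests with effect-increasing statistics remain valid when effects are only bounded in sign. Chen [12] develops that approach for absorbing treatments, and Huang et al. [13] test monotone spillover hypotheses by conditioning. Mixed model statistics, however, do not have the required monotonicity in the pre-adoption outcomes, and a sign restriction alone does not protect them (Remark 1). In difference-in-differences studies, restrictions on anticipation have been used for partial identification [14, 15], which is a different goal from finite-sample testing.

In this article, we replace knowledge of the duration by an ordering of the potential outcomes. Our main result, Theorem 1, is a dichotomy for statistics that are sums of cluster scores. If the scores satisfy two monotonicity conditions, the ordinary one-sided randomization test is valid under every ordered anticipation pattern and every design. Otherwise, its type I error equals one in some trial. The standard mixed models satisfy the conditions, while the HH-ANT estimator does not. The proof compares the test with a randomization test based on unobservable scores, which we construct explicitly. The inequality satisfied by these scores is the one familiar from cyclical monotonicity [16, 17].

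Section 2 describes the setting. Section 3 gives the characterization and its consequences for mixed models and confidence limits. Section 4 studies power, and Section 5 discusses limitations. All proofs are in the appendices.

## 2 Setting, hypothesis, and test formulations

### 2.1 Setting and notation

There are $I$ clusters, $Q\ge2$ sequences, and $J=Q+1$ periods. Sequence $q$ is treated in periods $j>q$, and $Z_q\in\{0,1\}^J$ is its treatment vector. The allocation $\mathbf q=(q_1,\dots,q_I)$ is drawn from a known distribution $\pi$, called the design. Unequal, stratified, and covariate-constrained allocations are all allowed.

Let $Y_i(q)=(Y_{i1}(q),\dots,Y_{iJ}(q))'$ be the cluster-period outcomes, such as means or totals, that cluster $i$ would have under sequence $q$. They take values in a product set $\mathcal Y\subseteq\mathbb R^J$, and we observe $Y_i=Y_i(q_i)$. This notation excludes interference between clusters. Cluster-period sizes $K_{ij}$ may be unequal, but any sizes used in a test statistic must be unaffected by the allocation. Larger outcomes are taken to be better.

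### 2.2 Ordered anticipation

Write $y^0_{ij}$ for the outcome with neither treatment nor anticipation, where $y_i^0\in\mathcal Y$. The null hypothesis $H_0$ states that, for every cluster,

$$Y_{ij}(q)=y^0_{ij}\qquad\text{whenever } q<j, \tag{1}$$

$$Y_{ij}(j)\ge Y_{ij}(j+1)\ge\dots\ge Y_{ij}(Q)\ge y^0_{ij}\qquad\text{for } j\le Q. \tag{2}$$

Equation (1) says that the treatment has no effect. We call (2) *ordered anticipation*: in any given period, a cluster that is still waiting does at least as well if its adoption is nearer.

Condition (2) does not depend on the outcome scale. It places no limit on duration, so the trial may contain no unaffected control observation. It covers the model of [7] with any anticipation order and a nonnegative coefficient. It also covers logistic and Poisson mixed models with no treatment effect whose anticipation terms are ordered on the link scale. To see this, generate the outcomes under all sequences from the same random effects and the same uniform variables, using quantile functions.

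The hypothesis also includes harmful treatment effects that vary arbitrarily over clusters and calendar time, provided they do not depend on exposure time. In that case (1) and (2) hold with the treated outcome in place of $y^0_{ij}$.

### 2.3 Test formulations

A *score* is a function $c:\{1,\dots,Q\}\times\mathcal Y\to\mathbb R$. Given prespecified scores $c_1,\dots,c_I$, define

$$T(\mathbf r)=\sum_{i=1}^I c_i(r_i,Y_i),\qquad p=\Pr_{\mathbf r\sim\pi}\{T(\mathbf r)\ge T(\mathbf q)\}. \tag{3}$$

This is the ordinary randomization p-value. The observed outcomes are held fixed, and nothing is deleted or adjusted. We call the test *valid* if $\Pr(p\le\alpha)\le\alpha$ for all $\alpha$, with probability taken over the allocation alone.

Our main examples come from mixed working models. Given random effects $\xi\sim\mathcal N(0,\Sigma)$, the period totals $y_j$ of a cluster are independent, with likelihood proportional to

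$$\exp\big[\{y_j\eta_j-K_jb(\eta_j)\}/\nu\big],\qquad \eta=\beta+\delta Z_q+\xi. \tag{4}$$

Here $\nu>0$ is a dispersion parameter, and $b(\eta)$ is $\eta^2/2$, $\log(1+e^\eta)$, or $e^\eta$. Let $\mathcal L(y;\beta+\delta Z_q)$ be the marginal log-likelihood. The score for $\delta$ at zero is

$$c(r,y)=Z_r'\nabla\mathcal L(y;\beta), \tag{5}$$

where the gradient is in the second argument.

In the linear case, (5) equals $Z_r'V^{-1}(\bar y-\beta)$, where $\bar y$ contains the period means and $V$ is their working covariance. If $V$ is common to all clusters and the sequence counts are fixed, then $\beta$ cancels from (3). The test is then the permutation test of the HH generalized least squares estimator.

## 3 Behavior of tests and estimators that ignore anticipation

### 3.1 General additive statistics

For a score $c$, define

$$S_j(y)=c(j-1,y)-c(j,y)\quad(2\le j\le Q),\qquad G_r(y)=c(r,y)-c(Q,y)=\sum_{j=r+1}^Q S_j(y).$$

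Consider the following conditions.

- **(C1)** $S_j(y)$ is nonincreasing in $y_k$ whenever $k<j$.
- **(C2)** $G_r(y)$ is nondecreasing in $y_k$ whenever $r<k\le Q$.

Condition (C1) says that a higher earlier outcome does not make period $j$ look more treated. Condition (C2) compares sequence $r$ with the last sequence. It says that a higher outcome in a period where only $r$ is treated does not count against $r$.

**Theorem 1.**

*(a) If every $c_i$ satisfies (C1) and (C2), then the test (3) is valid under $H_0$, for every number of clusters and every design.*

*(b) If a score $c$ violates (C1) or (C2), then for every $\alpha\in(0,1)$ there are a completely randomized design on two of the sequences and potential outcomes satisfying $H_0$ such that the test with $c_i=c$ has $\Pr(p\le\alpha)=1$.*

Under $H_0$, the distribution computed in (3) is generally not the true randomization distribution of the statistic. Part (a) holds because there is a function $U(\mathbf r)$, determined by the potential outcomes, such that

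$$T(\mathbf r)-T(\mathbf q)\ge U(\mathbf r)-U(\mathbf q)$$

for every realized allocation $\mathbf q$ and every $\mathbf r$. The analyst cannot compute $U$ and does not need to.

### 3.2 Working model: linear and generalized linear mixed models

Let $\mathcal W$ be the class of symmetric matrices with nonpositive off-diagonal entries and nonnegative row sums. We call $\Sigma$ *admissible* if $\Sigma^{-1}\in\mathcal W$, or if $\Sigma$ is a limit of such covariance matrices.

**Theorem 2.** *The following scores satisfy (C1) and (C2).*

*(a) The score (5) of a linear, logistic, or Poisson mixed model, for any fixed $\beta$, $\nu$, cluster-period sizes, and admissible $\Sigma$. The random intercept, nested exchangeable, and exponential decay structures reviewed in [2] are admissible.*

*(b) The cluster contribution to the ordinary least squares ETI estimator of the time-averaged effect, fitted to cluster-period means, when the sequence counts are fixed and positive.*

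None of these working models has to be correct. Their parameters may be planning values, or estimates from data that the allocation cannot affect under $H_0$. By (1), such data include the final period.

**Remark 1.** The ordering in (2) cannot be weakened to a sign restriction. Use the linear random intercept score in a trial on sequences $r$ and $r+1$. Let the clusters be identical, and let only the later sequence anticipate, positively and in period 1. Because $(V^{-1})_{r+1,1}<0$, the swap argument in Appendix A.1 shows that a sufficiently large trial rejects with probability one.

**Remark 2.** Some natural analyses fail the conditions.

- Take a linear model with random intercepts and slopes and $J=7$. As their variances grow, the $(6,1)$ entry of $V^{-1}$ tends to $1/14$ times the residual precision. This violates (C1).
- By Theorem 5 of [7], the HH-ANT estimator in the standard design gives the first period of the first sequence a positive weight. That period's weights sum to zero, so (C1) fails. If only the first sequence anticipates, HH-ANT is biased toward benefit.

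The same inequality determines the direction of bias when the parameters of (4) are estimated, although the estimator has no closed form for binary or count outcomes.

**Theorem 3.** *Suppose clusters are sampled from a population in which every member satisfies $H_0$, and a fraction $\lambda_q$ is randomized to sequence $q$. Fix $\nu$ and an admissible $\Sigma$. If*

$$M(\beta,\delta)=\sum_{q=1}^Q\lambda_q\,\mathbb E\,\mathcal L\{Y(q);\beta+\delta Z_q\}$$

*is finite everywhere and has a unique maximizer $(\beta^*,\delta^*)$, then $\delta^*\le0$.*

The conclusion holds for each such $(\Sigma,\nu)$, so it also holds when these parameters are optimized jointly with $(\beta,\delta)$. Ordered anticipation therefore cannot give an ineffective treatment a beneficial population coefficient in any of these models.

### 3.3 True model: anticipation and a delayed effect

For linear scores, we can also allow a treatment effect that builds up with exposure time. Let the $Y_{ij}$ be cluster-period means. Write $p(d)$ for the p-value (3) computed from $Y_i-dZ_{q_i}$, and put

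$$\delta_L=\inf\{d:p(d)>\alpha\}.$$

This is the usual lower confidence limit, computed as though the effect were constant and unanticipated.

**Theorem 4.** *Let $c_i(r,y)=Z_r'W_i(y-\beta)$, with fixed $\beta$ and $W_i\in\mathcal W$. Suppose each $Y_{ij}(q)$ is nonincreasing in $q$ on $\{q<j\}$ and on $\{q\ge j\}$. Define*

$$\theta=\max_i\max_{2\le j\le Q}\{Y_{ij}(1)-Y_{ij}(Q)\}.$$

*Then $p(d)$ is nondecreasing in $d$, and $\Pr(\delta_L\le\theta)\ge1-\alpha$ for every design.*

The linear mixed models in Theorem 2(a) have $V^{-1}\in\mathcal W$. If the true effect is a constant $\delta$ and anticipation is ordered, then $\theta\le\delta$, so $\delta_L$ is a valid lower limit for $\delta$. If a common effect increases with exposure time, $\delta_L$ is a valid lower limit for the effect at the longest exposure. The theorem makes no claim about the time-averaged effect.

## 4 Power when the duration of anticipation is unknown

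We now take the standard design, in which $n=I/Q$ clusters are completely randomized to each sequence. Power is evaluated under the following model for cluster-period means:

$$Y_{ij}(q)=\beta_j+\delta\,\mathbb 1(j>q)+a_{ij}(q)+\xi_i+\epsilon_{ij}. \tag{6}$$

The terms $\xi_i\sim\mathcal N(0,\tau^2)$ and $\epsilon_{ij}\sim\mathcal N(0,s^2)$ are independent. Anticipation has *order $\ell$* if $a_{ij}(q)=0$ unless $q-\ell<j\le q$.

The first result combines Theorem 1 with a classical argument of Lehmann and Stein [18]. It shows that, among randomization tests, protection against ordered anticipation costs no power when anticipation is absent.

**Proposition 1.** *Under (6) with no anticipation, the HH permutation test with the correct $V$ and randomized tie-breaking is uniformly most powerful against $\delta>0$ among tests of level $\alpha$ under Fisher's sharp null hypothesis. It also has level $\alpha$ under $H_0$.*

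When anticipation is present, it can mask a real effect. We therefore construct a test that looks for unaffected control periods at several scales.

Let $m_1>m_2>\cdots$ be the powers of two, including 1, that do not exceed $(Q+2)/4$. For each $m=m_k$, proceed as follows.

1. For $q=1,\dots,m$, pair the clusters of sequence $q$ at random with those of sequence $q+Q-2m+1$.
2. For each paired cluster, compute its mean over periods $m+1,\dots,2m$ minus its mean over the last $m$ periods.
3. For pair $h$, let $D_h$ be this contrast for the earlier cluster minus the contrast for the later one.
4. Let $p_k=\Pr(\sum_h e_hD_h\ge\sum_hD_h)$, where the $e_h$ are independent random signs.

The *multiscale test* rejects if $p_k\le\alpha/\{k(k+1)\}$ for some $k$. It uses neither $\ell$ nor the variance components. Define

$$\rho_\ell=\frac{s}{(Q-\ell)\sqrt n},\qquad \Lambda_\ell=\log\log\frac{16Q}{Q-\ell}.$$

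**Theorem 5.** *Fix $\alpha,\varepsilon\in(0,1)$, and consider the standard design.*

*(a) The multiscale test has level $\alpha$ under $H_0$, without model (6).*

*(b) There is a constant $C=C(\alpha,\varepsilon)$ with the following property. Under (6), with anticipation of any size and of order $0\le\ell\le Q-2$, the multiscale test has power at least $1-\varepsilon$ whenever*

$$n(Q-\ell)\ge C\Lambda_\ell\qquad\text{and}\qquad\delta\ge C\rho_\ell\sqrt{\Lambda_\ell}.$$

*(c) Consider any test of level $\alpha$ under $H_0$. For each $\ell\le Q-2$ and $\delta>0$, its power is at most $\Phi(\delta/\rho_\ell-z_{1-\alpha})$ at some model (6) with ordered anticipation of order $\ell$. Moreover, as $Q\to\infty$, its power is at most $\alpha+o(1)$ at some such model with $2\le Q-\ell\le\sqrt Q$ and $\delta=\rho_\ell\sqrt{\Lambda_\ell}/2$.*

*(d) Suppose a test has level $\alpha$ under (6) whenever $\delta=0$ and anticipation is a constant of either sign, of order $Q-1$. Then its power against $\delta>0$ with no anticipation is at most $\Phi\{\delta/(Q\rho_0)-z_{1-\alpha}\}$.*

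By (c), effects much smaller than $\rho_\ell$ cannot be reliably detected even if $\ell$ is known. By (b), not knowing $\ell$ costs at most a constant multiple of $\sqrt{\Lambda_\ell}$. This factor is bounded when $\ell/Q$ stays away from one, and (c) shows that it cannot be removed over the whole range of durations. In contrast, (d) shows that also giving up the direction multiplies the detectable effect by a factor of order $Q$.

## 5 Concluding remarks

Under ordered anticipation, a one-sided randomization test based on a standard mixed model needs no correction. This holds for continuous, binary, and count outcomes, any number of clusters, and any duration of anticipation. For these tests, any excess of two-sided rejections must come from the tail that indicates harm.

The results have several limitations. First, (2) is a substantive assumption. It is plausible when anticipation is early uptake of the intervention, and the anticipation and treatment estimates in the trial reanalyzed in [7] have the same sign. It fails if clusters reduce their effort while they wait. Without any restriction on direction or duration, a common negative response in all control periods cannot be distinguished from a positive treatment effect.

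Second, the guarantees are one-sided, and the null hypothesis concerns every cluster-period rather than an average. A nonsignificant result may reflect masking by anticipation.

Third, exactness requires working parameters that are unaffected by the allocation. We do not prove it for tests that refit variance components to all of the data. For logistic and Poisson models, Theorem 3 gives the direction of bias only under $H_0$.

Finally, Theorem 5 concerns rates. We have not optimized its constants or assessed the multiscale test by simulation. When the duration is short and known, a test designed for that duration may be considerably more powerful.

## Appendix A. Proofs for Section 3

### A.1 Proof of Theorem 1

**Lemma 1.** *Consider one cluster satisfying (1) and (2), and a score satisfying (C1) and (C2). Define*

$$t_j(r)=\max_{r\le z<j}S_j\{Y(z)\}\quad(r<j\le Q),\qquad u(r)=\sum_{j=r+1}^Qt_j(r).$$

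*Then, for all sequences $q$ and $r$,*

$$c\{r,Y(q)\}-c\{q,Y(q)\}\ge u(r)-u(q). \tag{7}$$

*Proof.* The left side equals $G_r\{Y(q)\}-G_q\{Y(q)\}$. The case $r=q$ is trivial.

Suppose $r>q$. Each $t_j$ is nonincreasing, and $t_j(q)\ge S_j\{Y(q)\}$. Hence

$$u(q)-u(r)\ge\sum_{j=q+1}^rt_j(q)\ge\sum_{j=q+1}^rS_j\{Y(q)\}=G_q\{Y(q)\}-G_r\{Y(q)\},$$

which is (7).

Suppose $r<q$. Define $x\in\mathcal Y$ by $x_k=Y_k(q)$ for $k\le r$ and $x_k=y^0_k$ for $k>r$. For $r\le z\le q$, conditions (1) and (2) give $Y(z)\ge x$, with equality in all coordinates $k>z$. By (C1),

$$S_j\{Y(z)\}\le S_j(x)\qquad(r\le z\le q,\ \ z<j\le Q). \tag{8}$$

For $r<j\le q$, this gives $t_j(r)\le S_j(x)$. For $j>q$, it gives $t_j(r)\le\max\{S_j(x),t_j(q)\}$, and therefore

$$t_j(r)-t_j(q)\le\max\{S_j(x)-t_j(q),0\}\le S_j(x)-S_j\{Y(q)\}.$$

The last step uses $t_j(q)\ge S_j\{Y(q)\}$ and (8) with $z=q$. Summing over $j>r$,

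$$u(r)-u(q)\le G_r(x)-G_q\{Y(q)\}.$$

Finally, $Y(q)\ge x$, and these vectors differ only in coordinates $r+1,\dots,q$. Condition (C2) gives $G_r(x)\le G_r\{Y(q)\}$, which proves (7). ∎

*Part (a).* Let $u_i$ be the function in Lemma 1 for cluster $i$, and put $U(\mathbf r)=\sum_iu_i(r_i)$. This function does not depend on the realized allocation. Summing (7) gives $T(\mathbf r)-T(\mathbf q)\ge U(\mathbf r)-U(\mathbf q)$, so

$$p\ge\Pr_{\mathbf r\sim\pi}\{U(\mathbf r)\ge U(\mathbf q)\}.$$

Since $\mathbf q\sim\pi$, the right side is the upper tail probability of a fixed statistic evaluated at a draw from its own distribution. It is at most $\alpha$ with probability at most $\alpha$.

*Part (b).* We first find potential outcomes satisfying $H_0$ and sequences $q,r$ such that

$$\kappa=c\{q,Y(q)\}+c\{r,Y(r)\}-c\{r,Y(q)\}-c\{q,Y(r)\}>0.$$

If (C1) fails, there are $y\le\tilde y$, differing only in a coordinate $k<j$, with $S_j(\tilde y)>S_j(y)$. Set $y^0=y$. Let $Y(z)=\tilde y$ for $k\le z<j$, and $Y(z)=y$ otherwise. The sequences $j-1$ and $j$ give $\kappa=S_j(\tilde y)-S_j(y)>0$.

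If (C2) fails, there are $y\le\tilde y$, differing only in a coordinate $k$ with $r<k\le Q$, such that $G_r(\tilde y)<G_r(y)$. Set $y^0=y$. Let $Y(z)=\tilde y$ for $z\ge k$, and $Y(z)=y$ otherwise. The sequences $r$ and $Q$ give $\kappa=G_r(y)-G_r(\tilde y)>0$.

Both constructions satisfy (1) and (2). Take $2n$ copies of the cluster and randomize $n$ to each of the two sequences. Any other allocation swaps some number $h\ge1$ of clusters in each direction, which lowers $T$ by $h\kappa$. Thus $p=\binom{2n}{n}^{-1}$ for every realized allocation. This is at most $\alpha$ for large $n$. ∎

### A.2 Proof of Theorem 2

*Part (a).* First suppose $\Sigma^{-1}\in\mathcal W$. Write $S(y)=\nabla\mathcal L(y;\beta)$. Its coordinates $2,\dots,Q$ are the functions $S_j$ of Section 3.1.

Because $b\ge0$ and the random effects are Gaussian, (4) defines a posterior density for $\xi$ with all exponential moments, for every $y\in\mathbb R^J$. We may therefore differentiate under the integral. Doing so before and after the substitution $\eta=\beta+\xi$ gives

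$$S_j(y)=\frac{y_j-K_j\,\mathbb E\{b'(\beta_j+\xi_j)\mid y\}}{\nu},\qquad S(y)=\Sigma^{-1}\mathbb E(\xi\mid y). \tag{9}$$

The mixed second derivatives of the log posterior density are $-(\Sigma^{-1})_{jk}\ge0$ for $j\ne k$. Under a density with this property, any two coordinatewise nondecreasing, square-integrable functions have nonnegative covariance [19]. Hence, for such a function $g$,

$$\frac{\partial}{\partial y_k}\mathbb E\{g(\xi)\mid y\}=\nu^{-1}\operatorname{Cov}\{g(\xi),\xi_k\mid y\}\ge0.$$

The first identity in (9) now shows that $S_j$ is nonincreasing in $y_k$ for every $k\ne j$. This gives (C1).

The second identity gives $\sum_{j=1}^JS_j=(\Sigma^{-1}\mathbf 1)'\mathbb E(\xi\mid y)$, which is nondecreasing in every $y_k$. For $r<k\le Q$, the function $G_r$ equals this total minus terms $S_j$ with $j\ne k$. This gives (C2).

The first expression in (9) is continuous in $\Sigma$, because it involves a ratio of Gaussian expectations of continuous functions with at most exponential growth. Both monotonicity properties therefore pass to limits. In the linear case, they say that $V^{-1}\in\mathcal W$.

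It remains to check the three structures.

- The nested exchangeable covariance $\tau^2\mathbf 1\mathbf 1'+\omega^2\mathrm{Id}$ has inverse $\omega^{-2}\{\mathrm{Id}-\tau^2\mathbf 1\mathbf 1'/(\omega^2+J\tau^2)\}\in\mathcal W$.
- The random intercept covariance is its limit as $\omega\to0$.
- For $\Sigma_{jk}=\tau^2\varrho^{|j-k|}$ with $0\le\varrho<1$, the matrix $\tau^2(1-\varrho^2)\Sigma^{-1}$ is tridiagonal with adjacent entries $-\varrho$. Its row sums are $1-\varrho$ or $(1-\varrho)^2$.

*Part (b).* Least squares weights lie in the column space of the design matrix. The score is therefore $c(q,y)=\sum_jw_j(q)y_j$, where $w_j(q)=f(j-q)-g_j$ and $f(e)=0$ for $e\le0$.

Let $I_q$ be the sequence counts. Unbiasedness under the ETI model gives

$$\sum_qI_qw_j(q)=0,\qquad\sum_{q\le J-e}I_qw_{q+e}(q)=1/Q\quad(1\le e\le Q).$$

The first equation makes each $g_j$ an average of values of $f$. If $f$ had a negative minimum at $e$, then $e\ge1$ and every $w_{q+e}(q)$ would be nonpositive. This contradicts the second equation, so $f\ge0$.

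For $k<j$, the coefficient of $y_k$ in $S_j$ is zero. For $r<k\le Q$, its coefficient in $G_r$ is $f(k-r)\ge0$. Thus (C1) and (C2) hold. ∎

### A.3 Proof of Theorem 3

Integrating a log-concave function over some of its arguments preserves log-concavity [20]. Writing $\xi$ as $\Sigma^{1/2}$ times a standard normal vector shows that $\mathcal L(y;\cdot)$ is concave. Hence $M$ is concave. Since $M$ is finite, monotone convergence of difference quotients permits differentiation under the expectation.

A finite concave function with a unique maximizer has compact upper level sets. Therefore $M(\cdot,0)$ has a maximizer $\tilde\beta$. Put $\bar S_q=\mathbb E\,\nabla\mathcal L\{Y(q);\tilde\beta\}$, so that $\sum_q\lambda_q\bar S_q=0$.

Apply (7) to the score (5) at $\tilde\beta$. Multiply by $\lambda_q\lambda_r$ and sum over $q$ and $r$. The right side cancels, and taking expectations gives

$$0\le\sum_{q,r}\lambda_q\lambda_r(Z_r-Z_q)'\bar S_q=-\sum_q\lambda_qZ_q'\bar S_q=-\partial_\delta M(\tilde\beta,0).$$

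By concavity, $M(\beta,\delta)\le M(\tilde\beta,0)$ for every $\beta$ and every $\delta>0$. The unique maximizer must therefore have $\delta^*\le0$. ∎

### A.4 Proof of Theorem 4

Fix a cluster and drop its index. For each period $k$, put

$$x_k(q)=Y_k(q)-\theta\,\mathbb 1(q<k)-\beta_k,\qquad h_k(r)=\sum_{j>r}W_{jk}.$$

The score computed from the adjusted outcomes is $\sum_kh_k(r)x_k(q)$.

If $2\le k\le Q$, list the sequences in the order $k,\dots,Q,1,\dots,k-1$. If $k\in\{1,J\}$, use the order $1,\dots,Q$. Call the list $z_1,\dots,z_Q$.

Along this list, $x_k$ is nonincreasing, by the assumed ordering and the definition of $\theta$. Also, $h_k$ is nondecreasing, because

$$h_k(r)-h_k(r-1)=-W_{rk}\ge0\quad(r\ne k),\qquad h_k(1)-h_k(Q)=\sum_{j=2}^QW_{jk}\ge0\quad(2\le k\le Q).$$

Define

$$u_k(z_t)=\sum_{l<t}x_k(z_l)\{h_k(z_{l+1})-h_k(z_l)\}.$$

The two monotonicities imply $x_k(q)\{h_k(r)-h_k(q)\}\ge u_k(r)-u_k(q)$, whether $r$ comes before or after $q$ in the list. Summing over $k$ gives (7) for the adjusted outcomes.

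The proof of Theorem 1(a) now yields $\Pr\{p(\theta)>\alpha\}\ge1-\alpha$. On this event, $\delta_L\le\theta$.

Finally, the coefficient of $d$ in $c(r,Y-dZ_q)-c(q,Y-dZ_q)$ is $(Z_q-Z_r)'WZ_q$. Both $Z_q-Z_r$ and $WZ_q$ are nonnegative in coordinates $j>q$ and nonpositive in coordinates $j\le q$. The coefficient is thus nonnegative, and $p(d)$ is nondecreasing. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Proposition 1

A test $\psi$ of level $\alpha$ under Fisher's sharp null satisfies $\mathbb E_{\mathbf r\sim\pi}\psi(\mathbf r,y)\le\alpha$ for every outcome table $y$. Under (6) without anticipation, the conditional probability of allocation $\mathbf r$ given the observed table is proportional to

$$\pi(\mathbf r)\exp\Big(\delta\sum_iZ_{r_i}'V^{-1}Y_i\Big).$$

The remaining terms do not depend on $\mathbf r$, because the sequence counts are fixed. The Neyman–Pearson lemma, applied for each table, proves optimality.

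The tie-broken p-value is the average over $\mathbf r$ of $\mathbb 1(\Delta>0)+\zeta\,\mathbb 1(\Delta=0)$, where $\Delta=T(\mathbf r)-T(\mathbf q)$ and $\zeta$ is an independent uniform variable. This expression is nondecreasing in $\Delta$. Under $H_0$, Lemma 1 therefore bounds it below by the tie-broken p-value for $U$, which is uniform. ∎

### B.2 Proof of Theorem 5

*Part (a).* Fix $m=m_k$. Condition on the unordered pairs, the two sequences belonging to each pair, and the allocation of all unpaired clusters. The orientations of the pairs are then independent and fair.

The earlier cluster of a pair is treated in both sets of periods used in step 2. The later cluster has a sequence between $Q-2m+2\ge2m$ and $Q-m+1$. It is therefore untreated in the first set and treated in the second.

Under $H_0$, it follows that $D_h\le D_h^0$, where $D^0_h$ is computed from $y^0$. Since

$$p_k=\Pr\Big(\sum_{h:e_h=-1}D_h\le0\Big),$$

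$p_k$ is at least the corresponding p-value for the $D_h^0$. These have fixed magnitudes and independent fair signs, so $p_k$ is valid. A union bound and $\sum_k1/\{k(k+1)\}\le1$ complete the proof.

*Part (b).* Let $m=m_k$ be the largest power of two with $4m\le Q-\ell+2$. Then

$$m>\frac{Q-\ell+2}{8},\qquad k\le2+\log_2\frac{Q}{Q-\ell}.$$

Each later sequence $q$ satisfies $q-\ell\ge2m$, so no observation used at this scale is affected by anticipation. The $N=mn$ differences $D_h$ are thus independent $\mathcal N(\delta,v)$ variables, with $v=4s^2/m$.

Put $L=2\log\{k(k+1)/\alpha\}$, which is at most a constant depending on $\alpha$ times $\Lambda_\ell$. For large enough $C$, the sample size condition gives $N\ge2L$.

Let $\bar D$ be the mean difference, and let $R=\sum_h(D_h-\bar D)^2$. When $\bar D>0$, Hoeffding's inequality gives

$$p_k\le\exp\Big\{-\frac{N^2\bar D^2}{2(N\bar D^2+R)}\Big\}.$$

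Since $N\ge2L$, the test rejects if $\bar D>0$ and $N^2\bar D^2\ge2LR$.

By the Markov and Chebyshev inequalities, with probability at least $1-\varepsilon$,

$$R\le2Nv/\varepsilon\qquad\text{and}\qquad\bar D\ge\delta-\sqrt{2v/(\varepsilon N)}.$$

It therefore suffices that $\delta\ge(2\sqrt L+\sqrt2)\sqrt{v/(\varepsilon N)}$. The result follows because $\sqrt{v/N}\le16\rho_\ell$.

*Part (c).* We may take $\tau=0$, since independent random intercepts can be added to the data by the test itself. Let $P_0$ be model (6) with all means zero. It satisfies $H_0$.

For $m=Q-\ell$, let $P_m$ have effect $\delta_m>0$, period effects $\beta_j=-\delta_m$, and anticipation equal to $\delta_m$ throughout the window of order $\ell$. This anticipation is ordered.

Given the allocation, the mean vector $\mu_m$ equals $-\delta_m$ on the $nm(m+1)/2$ cluster-periods with $j\le q-\ell$, and is zero elsewhere. These sets are nested in $m$. Hence, for $m\le m'$,

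$$0\le\langle\mu_m,\mu_{m'}\rangle\le nm^2\delta_m\delta_{m'}. \tag{10}$$

In particular, $\|\mu_m\|/s\le\delta_m/\rho_\ell$. The Neyman–Pearson lemma gives the first claim.

For the second claim, we use the mixture argument of adaptive testing [21]. Put $H=\lfloor\frac12\log_2Q\rfloor$ and $\Lambda^*=\log\log(16Q)$. Take $m=2^t$ for $t=1,\dots,H$, with $\delta_m=\rho_\ell\sqrt{\Lambda_\ell}/2$. By (10),

$$\langle\mu_{2^t},\mu_{2^{t'}}\rangle/s^2\le2^{-|t-t'|}\Lambda^*/4.$$

Let $\bar P$ be the equal mixture of these $H$ models. Using $e^{ax}-1\le a(e^x-1)$ for $0\le a\le1$,

$$\chi^2(\bar P,P_0)=\frac1{H^2}\sum_{t,t'}\Big(e^{\langle\mu_{2^t},\mu_{2^{t'}}\rangle/s^2}-1\Big)\le\frac{3\{\log(16Q)\}^{1/4}}{H}\longrightarrow0.$$

The average power over the $H$ models is at most $\alpha+\sqrt{\chi^2(\bar P,P_0)}$. At least one of them therefore has power at most $\alpha+o(1)$.

*Part (d).* Compare the alternative with period effects $\beta_j$, effect $\delta$, and no anticipation to the following null model: period effects $\beta_j+\delta$, no treatment effect, and anticipation $-\delta$ of order $Q-1$.

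Their means differ only in period 1 of sequence $Q$, by $\delta$ in each of $n$ clusters. The standardized distance between the two models is at most $\delta\sqrt n/s=\delta/(Q\rho_0)$. The Neyman–Pearson lemma gives the bound. ∎
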